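# A Short Consistency Proof for Marginal Likelihood Segmentation, With a Corrected Minimum Length Condition

Claude

*Autonomous unpublished manuscript*

This article revisits the theorem of Du, Kao, and Kou (2016) that the maximum marginal likelihood estimator recovers the locations and the number of change-points of a stepwise signal. The setting is a regular $d$-parameter model with a fixed proper prior and finitely many fixed change-points. The assertion about locations is proved with no added assumption, by one test and one count. The assertion about the number is false as stated, even for equally spaced normal data. It is proved here under a condition on the least number $\ell_n$ of observations allowed in a segment: $\ell_n\to\infty$ if $d\ge3$, and $\ell_n\ge n^\gamma$ for some $\gamma>(2-d)/(2+d)$ if $d\le2$. For equally spaced data and $d\ge3$, this is the original statement. For $d=1$, the exponent $1/3$ cannot be lowered. The proofs use no maximum likelihood estimator, Laplace expansion, or uniform law of large numbers.

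KEY WORDS: Bayes factor; Change of measure; Change-points; Fractional moment; Minimum segment length.

## 1. INTRODUCTION

Many measured signals stay at one level for a while and then jump to another. Fluorescence traces of single molecules and copy number profiles along a chromosome are familiar examples. One way to find the jumps is to integrate the level of each segment against a prior and select the segmentation with the largest integrated likelihood. No explicit penalty is involved, so one must ask whether integration alone prevents overfitting.

For penalized methods, consistency has a long history. Yao (1988) treated the Schwarz criterion, Yao and Au (1989) studied least-squares locations, and Zheng, Eckley, and Fearnhead (2022) covered a range of penalized costs. Zhang and Siegmund (2007) derived a penalty that depends on the segment lengths. On the Bayesian side, Lian (2010) and Guha and Datta (2021) studied posterior consistency in change-point models.

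The closest work is Du, Kao, and Kou (2016), henceforth DKK. They give all segmentations equal weight, subject to a minimum time lag $\overline\Delta$ between change-points, where $\overline\Delta\to0$ and $n\overline\Delta\to\infty$. Their Theorem 3.1 asserts that every true change-point is approached by an estimated one, and that the estimated number of change-points is consistent. It rests on two lemmas about marginal likelihood ratios for a *fixed* segmentation, whereas the estimator searches a growing family. Fearnhead and Fryzlewicz (2024) observed that the implied penalty favors closely spaced change-points. I know of no other proof of the theorem and of no earlier counterexample.

The theorem cannot be proved exactly as published, because its second assertion is false. This article establishes the following.

1. The location assertion holds with no added assumption.
2. The number of change-points is consistent under the condition on $\ell_n$ given in the abstract. For equally spaced data and $d\ge3$, that condition is automatic.
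3. The number can be inconsistent under the hypotheses of DKK. This happens for equally spaced data when $d=1$ and $n\overline\Delta\le n^\gamma$ with $\gamma<1/3$. It also happens for every $d$ and $\overline\Delta$ under a suitable uneven design.

The proofs bound expectations of marginal likelihood ratios instead of approximating the ratios, so uniformity over segmentations comes from summation. The tools are borrowed. Pairing a test with a prior mass bound is due to Schwartz (1965). The truncated score is a device of Le Cam; see van der Vaart (1998, chap. 10). Combining a fractional moment with a change of measure through Hölder's inequality follows the treatment of pinning models by Derrida et al. (2009). The integral of a maximum of densities comes from universal coding (Shtarkov 1987).

Section 2 fixes notation and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs for Section 3 are in Section 6.

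## 2. THE MARGINAL LIKELIHOOD METHOD

### 2.1 Basic Notations

Independent observations $x_1,\dots,x_n$ are taken at nonrandom times $0<t_1<\dots<t_n\le1$, which may depend on $n$. The true change-points $0=\tau_0^0<\dots<\tau_{m_0}^0=1$ and the parameters $\theta_1,\dots,\theta_{m_0}\in\Theta\subset\mathbb R^d$ are fixed. The observation $x_i$ has density $f_{\theta_j}$ when $i$ lies in the $j$th *true block*
$$S_j=\{i:\tau_{j-1}^0<t_i\le\tau_j^0\}=(k_{j-1},k_j].$$
The symbols $P$ and $E$ refer to this distribution, while $P_\theta$ and $E_\theta$ refer to iid sampling from $f_\theta$. The prior $\pi$ is a fixed probability density on $\Theta$.

A *segmentation* is a set of cuts $\sigma\subset\{1,\dots,n-1\}$. A cut $k$ separates $x_k$ from $x_{k+1}$ and represents a change-point at $t_k$. The cuts divide the indices into $m(\sigma)$ *segments*. The true segmentation is $\sigma^0=\{k_1,\dots,k_{m_0-1}\}$.

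### 2.2 The Estimator

The marginal likelihood and its ratio to the true density are
$$p(\boldsymbol x\mid\sigma)=\prod_{\text{segments }I}\int\prod_{i\in I}f_\theta(x_i)\,\pi(\theta)\,d\theta,\qquad R(\sigma)=\frac{p(\boldsymbol x\mid\sigma)}{\prod_j\prod_{i\in S_j}f_{\theta_j}(x_i)}.$$
Call $\sigma$ *admissible* if its change-points, together with $0$ and $1$, are at least $\overline\Delta=\overline\Delta(n)$ apart. The estimator $\hat\sigma$ is any maximizer of $R$ over admissible segmentations. Put $\hat m=m(\hat\sigma)$ and $\hat{\boldsymbol\tau}=\{0,1\}\cup\{t_k:k\in\hat\sigma\}$. Let $\ell_n$ be the least number of observations in a segment of an admissible segmentation.

When the densities share a support, every statistic $W\ge0$ satisfies
$$E[R(\sigma)W]=\int W(\boldsymbol x)\,p(\boldsymbol x\mid\sigma)\,d\boldsymbol x. \tag{2.1}$$

## 3. ASYMPTOTIC STUDY OF THE ESTIMATOR

A heuristic, not used in the proofs, explains the result. A segment with $L$ observations costs a factor of about $L^{-d/2}$. Inserting a segment of length $\ell$ into a long homogeneous stretch therefore costs about $(n\ell)^{-d/2}$. There are $n/\ell$ disjoint places to insert it, and the best of them gains a factor of about $n/\ell$ by chance. Cost and gain balance at $\ell=n^{(2-d)/(2+d)}$.

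The regularity conditions are numbered as in DKK.

1. The prior $\pi$ is continuous and positive at each $\theta_j$.
2. Adjacent parameters differ: $\theta_j\ne\theta_{j+1}$.
3. For $0<a<b\le1$, $\liminf_n n^{-1}\#\{i:a<t_i\le b\}>0$.
4. The model is regular in the following sense.
   - (a) The set $\Theta$ is closed, the densities share a support, distinct parameters give distinct distributions, and $f_\theta(x)$ is continuous in $\theta$.
   - (b) If $\Theta$ is unbounded, then for each $j$ there is a function $K_j$ with $E_{\theta_j}K_j<0$ and $\log(f_\theta/f_{\theta_j})\le K_j$ for all large $|\theta|$.
   - (c) Each $\theta_j$ is interior to $\Theta$, and for all $u$ in a fixed ball about $0$,
   $$\big|\log(f_{\theta_j+u}/f_{\theta_j})-u^\top U_j\big|\le M_j|u|^2 .$$
   Under $\theta_j$, the function $M_j(x)$ is integrable, and $U_j(x)$ has mean zero and a finite nonsingular covariance matrix.
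5. $\overline\Delta\to0$ and $n\overline\Delta\to\infty$.

Conditions 1, 2, and 5 are those of DKK, and condition 3 is slightly weaker than theirs. Their fourth condition refers to a list (A1)–(A5), (B1)–(B4) in their supplement. I take it to be the classical list with these labels in Walker (1969), although I have not been able to compare the supplement's wording. Walker's list implies condition 4. Part (a) follows from (A1)–(A4), and (b) follows from (A5). Part (c) is Taylor's formula under (B1)–(B4), with $U_j$ the score.

The correction is one further condition.

6. If $d\ge3$, then $\ell_n\to\infty$. If $d\le2$, then $\ell_n\ge n^\gamma$ for some $\gamma>(2-d)/(2+d)$ and all large $n$.

Three lemmas deal with the true segmentation, underfitting, and overfitting.

**Lemma 3.1.** Under conditions 1–5, $\sigma^0$ is admissible for large $n$, and $1/R(\sigma^0)=O_p(n^{dm_0/2})$.

**Lemma 3.2.** Assume conditions 1–5, and fix $1\le j<m_0$ and $\varepsilon>0$. The maximum of $R(\sigma)$ over admissible $\sigma$ with no change-point within $\varepsilon$ of $\tau_j^0$ is $O_p(e^{-cn})$ for some $c>0$.

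**Lemma 3.3.** Under conditions 1–6, the maximum of $R(\sigma)$ over admissible $\sigma$ with $m(\sigma)>m_0$ is $o_p(n^{-dm_0/2})$.

**Theorem 3.1.** Under conditions 1–5,
$$\max_{0\le j\le m_0}\ \min_{\hat\tau\in\hat{\boldsymbol\tau}}|\hat\tau-\tau_j^0|\xrightarrow{P}0, \tag{3.1}$$
and $P(\hat m\ge m_0)\to1$. If condition 6 also holds, then $P(\hat m=m_0)\to1$.

**Corollary 3.1.** Assume conditions 1–5, and suppose that the largest gap in $0,t_1,\dots,t_n,1$ is $O(1/n)$. Then (3.1) holds and $\hat m\xrightarrow{P}m_0$ in each of these cases:

- $d\ge3$;
- $d=2$ and $n\overline\Delta\ge n^\gamma$ for some $\gamma>0$;
- $d=1$ and $n\overline\Delta\ge n^\gamma$ for some $\gamma>1/3$.

*Remark 1.* The number of fitted segments is limited only by admissibility, and the score needs only two moments.

## 4. THE CHOICE OF THE MINIMUM SEGMENT LENGTH

Condition 6 cannot be dropped. Let $f_\theta$ be the $N_d(\theta,\mathrm{Id})$ density and $\pi$ the $N_d(0,\mathrm{Id})$ density. Let the signal be identically zero, so that $m_0=1$, a case that DKK explicitly allow.

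This model satisfies condition 4 and all of Walker's conditions. Its log density has a constant Hessian, and $|\log(f_\theta/f_{\theta'})|\le\delta(|x-\theta'|+\delta)$ for $|\theta-\theta'|\le\delta$. For $|\theta|>A$,
$$\log(f_\theta/f_{\theta'})\le\tfrac12|x-\theta'|^2-\tfrac12(A-|x|)_+^2,$$
and the mean of the right side tends to $-\infty$ as $A\to\infty$. In both designs below, the fraction of times in $(a,b]$ tends to $b-a$, so condition 3 also holds in the form given by DKK.

**Proposition 4.1.** In this model, let $\overline\Delta$ satisfy condition 5.

(a) If $d=1$, $t_i=i/n$, and $n\overline\Delta\le n^\gamma$ for some $\gamma<1/3$, then $P(\hat m=m_0)\to0$.

(b) For any $d$, if $t_i=\overline\Delta+(1-\overline\Delta)(i-1)/(n-1)$, then $\liminf_n P(\hat m>m_0)>0$.

*Proof.* By Gaussian integration, a segment $I$ contributes to $R$ the factor
$$(1+|I|)^{-d/2}\exp\Big\{\frac{|\sum_{i\in I}x_i|^2}{2(1+|I|)}\Big\}. \tag{4.1}$$

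(a) Put $b=\lceil n^\gamma\rceil$ and $N=\lfloor n/b\rfloor-2$. The segmentations $\sigma_r=\{rb,(r+1)b\}$, $1\le r\le N$, are admissible. The standardized sums $Z_r$ over their middle segments are iid standard normal, so $\max_rZ_r^2/2=(1-\gamma+o_p(1))\log n$. Each outer segment contributes at least $(1+n)^{-1/2}$. Hence
$$\max_r\log R(\sigma_r)\ge-\log(1+n)-\tfrac12\log(1+b)+\frac{b}{1+b}\max_r\frac{Z_r^2}{2}=\Big(-\frac{3\gamma}{2}+o_p(1)\Big)\log n .$$
Since $\gamma<1/3$, this exceeds $\log R(\emptyset)=-\frac12\log n+O_p(1)$ with probability tending to one.

(b) The segmentation $\{1\}$ is admissible. By (4.1),
$$R(\{1\})/R(\emptyset)=2^{-d/2}\exp\{|x_1|^2/4+o_p(1)\}.$$
Thus $\liminf_n P(\hat m>1)\ge P(\chi_d^2>2d\log2)>0$. ∎

Part (a) shows that the exponent $1/3$ is sharp. Part (b) shows why the condition must count observations and not elapsed time.

## 5. CONCLUSION

Under conditions 1–5, the maximum marginal likelihood estimator finds every true change-point, but it may add false ones. Condition 6 removes them. For equally spaced data, the theorem of DKK is correct as stated when $d\ge3$, and it needs a polynomial minimum length when $d=1$.

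Two borderline regimes are not decided here: $\ell_n=n^{1/3+o(1)}$ for $d=1$, and $\ell_n\to\infty$ more slowly than every power of $n$ for $d=2$. The extension to estimated hyperparameters, a separate corollary in DKK, is not treated.

## 6. PROOFS

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line, but they do not depend on $n$ or on the segmentation. By condition 3, there is $c_0\in(0,1]$ with $|S_j|\ge c_0n$ for all $j$.

### 6.1 The True Segmentation and Underfitting

*Proof of Lemma 3.1.* Condition 3 gives $t_{k_j}\to\tau_j^0$, so $\sigma^0$ is eventually admissible. The ball $|\theta-\theta_j|\le n^{-1/2}$ has prior mass at least $cn^{-d/2}$. Throughout this ball, condition 4(c) gives
$$\sum_{i\in S_j}\log\frac{f_\theta(x_i)}{f_{\theta_j}(x_i)}\ge-\frac1{\sqrt n}\Big|\sum_{i\in S_j}U_j(x_i)\Big|-\frac1n\sum_{i\in S_j}M_j(x_i).$$
The right side is bounded in $L^1$. Exponentiate, integrate over the ball, and multiply over $j$. ∎

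*Proof of Lemma 3.2.* Choose a set $F$ with $2\kappa=P_{\theta_{j+1}}(F)-P_{\theta_j}(F)>0$. For $N=\lfloor cn\rfloor$ with $c$ small, the last $N$ times of $S_j$ and the first $N$ times of $S_{j+1}$ lie within $\varepsilon$ of $\tau_j^0$. The event
$$G=\Big\{\sum_{i=1}^N\big[1_F(x_{k_j+i})-1_F(x_{k_j+1-i})\big]\ge\kappa N\Big\}$$
has $P(G)\to1$ by Chebyshev's inequality.

Each $\sigma$ in the lemma puts these $2N$ observations in one segment. Under $p(\cdot\mid\sigma)$, given the segment parameters, the summands are therefore independent, centered, and in $[-1,1]$. By (2.1) and Hoeffding's inequality,
$$E[R(\sigma)1_G]\le e^{-\kappa^2N/2}.$$
An admissible segmentation has at most $1/\overline\Delta=o(n)$ cuts. So there are at most $(en\overline\Delta)^{1/\overline\Delta}=e^{o(n)}$ admissible segmentations. Sum over $\sigma$ and apply Markov's inequality. ∎

### 6.2 Two Inequalities

Write $\rho_j(\theta)=\min(1,|\theta-\theta_j|)$.

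**Lemma 6.1.** Assume condition 4 and fix $q\ge1$. For every nonempty $J\subset S_j$, there is a positive function $w_J$ of $(x_i)_{i\in J}$ such that
$$Ew_J^{-q}\le2,\qquad E_\theta w_J\le2e^{-c|J|\rho_j(\theta)^2}\quad\text{for all }\theta\in\Theta,$$
where $c>0$ does not depend on $J$ or $\theta$.

*Proof.* First we construct a bounded, finite-dimensional statistic $T(x)$ with
$$E_{\theta_j}T=0,\qquad|E_\theta T|\ge\rho_j(\theta)\quad\text{for all }\theta. \tag{6.1}$$

- *Near $\theta_j$.* Let $F=\{|U_j|\le b,\ M_j\le b\}$, with $b$ so large that $V=E_{\theta_j}[U_jU_j^\top1_F]$ is nonsingular. Uniformly on $F$, we have $f_{\theta_j+u}/f_{\theta_j}=1+u^\top U_j+O(|u|^2)$. So the mean of $U_j1_F$ moves by $Vu+O(|u|^2)$, which has norm at least $c|u|$ for small $u$.
- *For large $|\theta|$.* By 4(b), some set $F=\{K_j\le-\kappa\}$ with $\kappa>0$ has $P_{\theta_j}(F)>0$. It satisfies $P_\theta(F)\le e^{-\kappa}P_{\theta_j}(F)$.
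- *On the remaining compact set.* Each $\theta$ has a set $F$ with $P_\theta(F)\ne P_{\theta_j}(F)$. By 4(a) and Scheffé's lemma, half of this gap persists in a neighborhood of $\theta$. Finitely many such neighborhoods cover the compact set.

Stack the truncated score and these finitely many indicators, center at $\theta_j$, and rescale. This gives (6.1).

Put $Z=|J|^{-1/2}\sum_{i\in J}T(x_i)$. Hoeffding's inequality, applied to each coordinate, gives $\eta>0$ with $E_\theta\exp(\eta|Z-E_\theta Z|^2)\le2$ for all $\theta$ and $J$. Take $w_J=\exp(-\eta|Z|^2/q)$. The first bound is immediate. The second follows from
$$|Z|^2\ge\tfrac12|J|\rho_j(\theta)^2-|Z-E_\theta Z|^2. \qquad ∎$$

**Lemma 6.2.** Under condition 4, for all $j$, all $\theta,\theta'\in\Theta$, and all integers $g\ge0$,
$$\int\max_{0\le r\le g}\ \prod_{i\le r}f_\theta(x_i)\prod_{r<i\le g}f_{\theta'}(x_i)\,dx_1\cdots dx_g\le C\big(1+g\rho_j(\theta)^2\big)\big(1+g\rho_j(\theta')^2\big).$$

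*Proof.* Let $h(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$. Under $P_{\theta'}$, the variables $\xi_i=(f_\theta(x_i)/f_{\theta'}(x_i))^{1/2}$ have second moment $1$, mean $A=1-h^2/2$, and variance $1-A^2\le h^2$. The integral equals $E_{\theta'}\max_rY_r^2$, where $Y_r=\xi_1\cdots\xi_r$ and $Y_0=1$. Since $A\le1$,
$$0\le Y_r\le1+\sum_{i\le r}Y_{i-1}(\xi_i-A).$$
The right side is a martingale with second moment at most $1+gh^2$. Doob's $L^2$ inequality bounds the integral by $4(1+gh^2)$.

The squared distance $h(\theta,\theta_j)^2$ is at most $2$ and at most $E_{\theta_j}\log(f_{\theta_j}/f_\theta)$. By 4(c), it is therefore at most $C\rho_j(\theta)^2$. The triangle inequality for $h$ finishes the proof. ∎

### 6.3 Overfitting

*Proof of Lemma 3.3.* Fix $s\in[1/2,1)$, to be chosen at the end, and put $\beta=sd/2$. Constants may depend on $s$. By Markov's inequality, it suffices to show that
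$$E\max_{\sigma\text{ admissible},\ m(\sigma)>m_0}R(\sigma)^s=o(n^{-\beta m_0}). \tag{6.2}$$

The cuts in $\sigma\cup\sigma^0$ divide the indices into *pieces*. A segment of $\sigma$ consists of at most $m_0$ pieces. Call its longest piece *major* and the others *minor*, breaking ties from the left.

Call a cut $k\in\sigma\setminus\sigma^0$ *free*. Its two adjacent pieces lie in the same true block; let $g_k$ be the smaller of their lengths. Let $R^*(\sigma)$ be the maximum of $R$ over all segmentations obtained by moving each free cut $k$ by at most $g_k/4$.

**Step 1: a moment bound.** For every $\sigma$,
$$ER^*(\sigma)^s\le\prod_{J\text{ major}}C|J|^{-\beta}\prod_{J\text{ minor}}Ce^{-c|J|}. \tag{6.3}$$

To see this, call the $\lfloor g_k/4\rfloor$ indices on each side of a free cut $k$, taken together, its *cell*. Removing the cells from a piece $J$ leaves a *core* $J^\circ$ with $|J^\circ|\ge|J|/2$. The cells and cores partition the indices.

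Take $W=\prod_Jw_{J^\circ}$ from Lemma 6.1, with $q=s/(1-s)$. Hölder's inequality and independence give
$$ER^*(\sigma)^s\le\big(E[R^*(\sigma)W]\big)^s\big(EW^{-q}\big)^{1-s}\le\big(E[R^*(\sigma)W]\big)^s\prod_J2. \tag{6.4}$$
In $E[R^*(\sigma)W]$, the true density cancels as in (2.1). Move the maximum inside the prior integral, and fix the segment parameters $\vartheta_I$. The integral over $\boldsymbol x$ then factors over cores and cells.

For a piece $J=I\cap S_j$, put $v_J=|J|\rho_j(\vartheta_I)^2$. By Lemma 6.1, its core contributes at most $2e^{-cv_J}$. By Lemma 6.2, a cell between $J$ and $J'$ contributes at most $C(1+v_J)(1+v_{J'})$. Each piece meets at most two cells, and $(1+v)^2e^{-cv}\le Ce^{-cv/2}$. Hence
$$E[R^*(\sigma)W]\le\prod_{\text{segments }I}C\int\exp\Big(-c\sum_{J\subset I}v_J\Big)\pi(\vartheta_I)\,d\vartheta_I. \tag{6.5}$$

Let $J^*$ be the major piece of $I$, and let $J$ be a minor one. The neighbor $J'$ of $J$ in the direction of $J^*$ is either $J^*$ or a whole true block, so $|J'|\ge c_0|J|$. Adjacent true parameters differ, so $v_J+v_{J'}\ge c|J|$ for every $\vartheta_I$. Since $I$ has at most $m_0$ pieces,
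$$\sum_{J\subset I}v_J\ge c\Big(v_{J^*}+\sum_{J\subset I,\ J\text{ minor}}|J|\Big).$$
Finally, $\int e^{-cL\rho_j(\theta)^2}\pi(\theta)\,d\theta\le CL^{-d/2}$ for $L\ge1$, because $\pi$ is integrable and is bounded near $\theta_j$. Substituting in (6.5) and (6.4) proves (6.3).

**Step 2: from a maximum to a sum.** Take $\sigma$ as in (6.2), and move each free cut $k$ by at most $g_k/8$. This produces at least $\prod_k(g_k/8)$ distinct segmentations $\sigma'$.

Every piece changes length by at most a quarter. Free cuts therefore stay free, and the corresponding quantities for $\sigma'$ satisfy $\frac34g_k\le g_k'\le\frac54g_k$. In particular $g_k/8\le g_k'/4$, so $R(\sigma)\le R^*(\sigma')$. Averaging over these $\sigma'$ gives
$$R(\sigma)^s\le\sum_{\sigma'}R^*(\sigma')^s\prod_k\frac{10}{g_k'}.$$

Each $\sigma'$ lies in the class $\mathcal C$ of segmentations with more than $m_0$ segments whose major pieces all have length at least $\ell'=\ell_n/(2m_0)$. Extend the sum to $\mathcal C$, so that it no longer depends on $\sigma$. By (6.3), the left side of (6.2) is at most
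$$\sum_{\sigma\in\mathcal C}\ \prod_{J\text{ major}}C|J|^{-\beta}\prod_{J\text{ minor}}Ce^{-c|J|}\prod_{k\text{ free}}\frac1{g_k}. \tag{6.6}$$
The factors $10$ have been absorbed, since there are fewer free cuts than pieces.

**Step 3: summation.** In each true block, call the leftmost longest piece the *root*, and call every major piece other than the root *extra*. There are more than $m_0$ major pieces and only $m_0$ roots, so some piece is extra. A minor piece can only be first or last in its true block, because a piece between two free cuts is a whole segment.

Consider a true block with $r$ extra pieces. It has at most $r+3$ pieces, so its root has length at least $c_0n/(r+3)$. The length of the root is determined by the other lengths.

Assign each free cut to the adjacent piece farther from the root. Every piece except the root receives exactly one cut. For a cut assigned to a minor piece, use $1/g_k\le1$. For a cut assigned to an extra piece, the other adjacent piece is extra or is the root. With $L$ and $L'$ the two lengths, use
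$$\frac1{g_k}\le\frac1L+\frac1{L'}\le\frac1\lambda\Big(1+\frac\lambda L\Big)\Big(1+\frac\lambda{L'}\Big),$$
where $\lambda\in(0,n]$ is chosen below. The lengths can now be summed separately.

- A minor piece other than the root contributes at most $\sum_LCe^{-cL}\le C$.
- The root, whether major or minor, contributes at most $CL^{-\beta}(1+\lambda/L)^2\le C(r+3)^{\beta+2}n^{-\beta}$.
- An extra piece contributes at most $C\epsilon_n$, where
$$\epsilon_n=\sum_{\ell'\le L\le n}\big(\lambda^{-1}L^{-\beta}+\lambda L^{-\beta-2}\big).$$

These types of pieces can be ordered within the block in at most $4(r+1)$ ways. The block therefore contributes at most $Cn^{-\beta}(C\epsilon_n)^r$.

The pieces determine $\sigma$ up to the $2^{m_0-1}$ choices of which true cuts it contains. Hence, provided $\epsilon_n\to0$, the sum (6.6) is at most
$$Cn^{-\beta m_0}\sum_{\substack{r_1,\dots,r_{m_0}\ge0\\ r_1+\dots+r_{m_0}\ge1}}(C\epsilon_n)^{r_1+\dots+r_{m_0}}=O(\epsilon_nn^{-\beta m_0}).$$

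It remains to choose $s$ and $\lambda$ so that $\epsilon_n\to0$.

If $d\ge3$, take $s=3/4$ and $\lambda=\ell_n$. Then $\beta>1$ and $\epsilon_n=O(\ell_n^{-\beta})\to0$.

If $d\le2$, then $\beta<1$ and $\epsilon_n=O(n^{1-\beta}/\lambda+\lambda\ell_n^{-1-\beta})$. Take $\lambda^2=n^{1-\beta}\ell_n^{1+\beta}\le n^2$, which gives
$$\epsilon_n^2=O\big(n^{1-\beta}\ell_n^{-1-\beta}\big)=O\big(n^{1-\beta-\gamma(1+\beta)}\big).$$
As $s\uparrow1$, the ratio $(1-\beta)/(1+\beta)$ tends to $(2-d)/(2+d)<\gamma$. The exponent is thus negative for $s$ close to $1$. This proves (6.2). ∎

*Remark 2.* For $d\ge3$, Lemma 6.2 and Step 2 can be omitted. Step 1 without cells bounds $ER(\sigma)^s$ by the right side of (6.3). A plain sum over $\sigma$ then suffices, because each extra piece contributes $C\sum_{L\ge\ell'}L^{-\beta}\to0$.

### 6.4 The Theorem and Its Corollary

*Proof of Theorem 3.1.* By Lemma 3.1, $R(\hat\sigma)\ge R(\sigma^0)$ for large $n$, so $1/R(\hat\sigma)=O_p(n^{dm_0/2})$. With probability tending to one, $\hat\sigma$ therefore avoids the family in Lemma 3.2, for each $j$ and each fixed $\varepsilon$. This gives (3.1). Taking $\varepsilon$ below half the smallest true spacing gives $P(\hat m\ge m_0)\to1$. Under condition 6, the same comparison with Lemma 3.3 gives $P(\hat m>m_0)\to0$. ∎

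*Proof of Corollary 3.1.* The bound on the gaps gives $\ell_n\ge cn\overline\Delta-1$. Condition 6 follows, after decreasing $\gamma$ slightly when $d\le2$. ∎
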